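# A Short Convergence Proof for LOSCAR-SGD: One Worker at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Local training, sparse model averaging, and communication-computation overlap all save communication time, and all of them let the workers' models move apart. Maziane, Mahran, Maranjyan, and Richtárik combined the three in LOSCAR-SGD and proved a non-convex convergence rate by tracking the joint disagreement of the workers. We give a simpler proof of their theorem. We compare each worker with the vector of most recently broadcast coordinates. The other workers then cancel from the merge rule, and one scalar inequality accounts for both sparsity and delay. A standard descent estimate for biased SGD finishes the argument. The proof has two short lemmas and uses the original assumptions. It also improves every constant in the rate and enlarges the stepsize range from $1/(8LH_{\max})$ to $1/(2L\bar H)$.

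## 1 Introduction

In data-parallel training, workers can save communication time in three ways. With **local training**, they communicate less often. With **sparsification**, they send only some coordinates. With **communication-computation overlap**, they keep computing while a message travels. LOSCAR-SGD (Maziane et al., 2026) does all three and allows each worker its own number of local steps. The main theorem of that paper shows that these features contribute only terms of order $\eta^2$ to the convergence bound, where $\eta$ is the stepsize.

The original proof, which is the only one we know of, uses five lemmas and a corollary. Its central step is a recursion for the spread of the workers around their mean. This involves five disagreement quantities, an exact calculation of the cross term between the masked model and the overlap progress, and two free parameters. The descent step then estimates the linear and quadratic terms of the smoothness inequality separately, and each estimate needs the disagreement bound.

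In this work, we show that the joint recursion and the second descent estimate can both be removed. Table 1 compares the two arguments.

| Task | Maziane et al. (2026) | This paper |
|---|---|---|
| Sparsity and delay | Joint second-moment recursion with cross terms, then a geometric sum | Triangle inequality for a single worker |
| Gradient noise | Active worker sets; orthogonality across workers, then across time | One orthogonal sum |
| Squared mean update | Bounded by gradient norm, disagreement, and drift | Absorbed by completing a square |
| Parameters $\alpha,\beta$ | Carried through the recursion | Used only to recover the original form of the bound |
| Largest stepsize | $1/(8LH_{\max})$ | $1/(2L\bar H)$ |
| Coefficients in (6) | $4,4,6,6$ | $2,2,2,4$ |

*Table 1: The two proofs and what they give. The notation is defined in Section 4.*

### 1.1 Contributions

- We show that a worker's offset from the last broadcast values obeys a recursion with no averaging over workers, even under overlap. A one-line induction bounds this offset (Lemma A.1).
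- We combine this bound with one descent inequality (Lemma A.2) to prove the full theorem of Maziane et al. (2026), for all admissible parameters. None of their lemmas is assumed.
- In Section 4, we state the rate in a form that has no free parameters.

### 1.2 Related work

**Local training.** Controlling local drift through a second-moment bound is standard (Stich, 2019; Yu et al., 2019). Our descent lemma follows the analysis of Wang et al. (2020), who treat a round with unequal step counts as a single step with an effective stepsize. We claim no novelty for that technique.

**Compression and sparsification.** Bounding the unsent part of an update by a contraction comes from error feedback (Stich et al., 2018). The closest work to Lemma A.1 is the analysis of CSER by Xie et al. (2020). They write each local model as a common vector plus a local residual, and bound the disagreement by the residuals. With equal step counts and no overlap, LOSCAR-SGD is an instance of CSER. Our observation is that this decomposition survives the delayed merge, with the overlap progress added to the residual. Working with root mean squares then avoids all cross terms.

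**Communication-computation overlap.** A dense version of the corrected merge appears in CoCoD-SGD (Shen et al., 2019), and Zhu et al. (2021) study a related delayed averaging scheme. The sparse method considered here is due to Maziane et al. (2026). Like them, we use the facts that the merge preserves the mean and that the gradient errors are orthogonal.

## 2 Problem setup

A group of $n$ workers minimizes a common objective $f:\mathbb R^d\to\mathbb R$. Worker $i$ has access to stochastic gradients $g_i(x,\xi)$, where $\xi$ is a random sample. The assumptions are those of Maziane et al. (2026).

**Assumption 2.1 (Lower boundedness).** There is $f^\star\in\mathbb R$ with $f(x)\ge f^\star$ for all $x$.

**Assumption 2.2 (Smoothness).** The function $f$ is differentiable, and $\nabla f$ is $L$-Lipschitz for some $L>0$.

**Assumption 2.3 (Independent samples).** All samples $\xi_{i,t}^r$ and masks $S_r$ drawn by the method are mutually independent.

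**Assumption 2.4 (Stochastic gradients).** For all $i$ and $x$,
$$
\mathbb E\,g_i(x,\xi)=\nabla f(x),\qquad
\mathbb E\|g_i(x,\xi)-\nabla f(x)\|^2\le\sigma^2,\qquad
\mathbb E\|g_i(x,\xi)\|^2\le G^2 .
$$

In each round, worker $i$ takes $N_i\ge1$ steps before sending its message and $Q_i\ge0$ steps before the reply arrives. We set $H_i:=N_i+Q_i$. The original timing model has $N_i=M\tau/\tau_i$ and $Q_i=\zeta/\tau_i$, where $\tau_i$ is the time per gradient, $M\tau$ is the length of the computation phase, and $\zeta$ is the communication delay. Our proof allows any fixed integers $N_i\ge1$ and $Q_i\ge0$.

A bar denotes an average over workers, as in $\bar x^r:=\frac1n\sum_i x_i^r$.

## 3 Local SGD with overlap and sparse model averaging

Fix $K\in\{1,\dots,d\}$ and let $q:=1-K/d$, so that $0\le q<1$.

> **Algorithm 1: LOSCAR-SGD** (Maziane et al., 2026)
>
> For $r=0,1,2,\dots$:
>
> 1. Draw a uniformly random $K$-element set $S_r\subseteq\{1,\dots,d\}$. Let $P_r$ be the projection onto these coordinates.
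> 2. Each worker $i$ sets $w_{i,0}^r=x_i^r$ and computes
> $$w_{i,t+1}^r=w_{i,t}^r-\eta g_{i,t}^r,\qquad g_{i,t}^r:=g_i(w_{i,t}^r,\xi_{i,t}^r),\qquad 0\le t<H_i .$$
> On reaching $y_i^r:=w_{i,N_i}^r$, it sends $P_ry_i^r$ to the server. It ends at $z_i^r:=w_{i,H_i}^r$.
> 3. The server returns $P_r\bar y^r$, and each worker sets
> $$x_i^{r+1}=z_i^r+P_r(\bar y^r-y_i^r). \tag{1}$$

**The broadcast vector.** For the analysis, given the common starting point $x^0$, we define
$$
a^0:=x^0,\qquad a^{r+1}:=a^r+P_r(\bar y^r-a^r). \tag{2}
$$
Each coordinate of $a^r$ holds the value that the server last broadcast for it, or its initial value if it has never been selected. Both (1) and (2) contain the term $P_r\bar y^r$, so this term cancels in $x_i^{r+1}-a^{r+1}$.

## 4 Theory

The rate involves the quantities
$$
\bar H:=\frac1n\sum_{i=1}^nH_i,\quad
H_{\max}:=\max_iH_i,\quad
S_N:=\sum_{i=1}^nN_i^2,\quad
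S_Q:=\sum_{i=1}^nQ_i^2,\quad
\Psi_H:=\sum_{i=1}^n\sum_{t=0}^{H_i-1}t^2 .
$$
We also define the *lag* of worker $i$ by $\ell_i:=(\sqrt q\,N_i+Q_i)/(1-\sqrt q)$. It is the solution of
$$
\ell_i=\sqrt q\,(\ell_i+N_i)+Q_i . \tag{3}
$$
Finally, let $S_\ell:=\sum_i\ell_i^2$ and $\Delta:=f(x^0)-f^\star$.

**Theorem 4.1 (Convergence guarantee).** *Let Assumptions 2.1–2.4 hold. Run Algorithm 1 from $x_1^0=\dots=x_n^0=x^0$ with $0<\eta\le 1/(2L\bar H)$. Then, for every $R\ge1$,*
$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\bar x^r)\|^2
\le\frac{2\Delta}{\eta\bar HR}+\frac{2L\eta\sigma^2}{n}
+\frac{2L^2\eta^2G^2}{n\bar H}\bigl(\Psi_H+H_{\max}S_\ell\bigr). \tag{4}
$$
*Moreover, suppose that $\alpha,\beta>0$ satisfy $c:=q(1+\alpha)(1+\beta)<1$, and set $B:=q(1+\beta)(1+1/\alpha)$ and $D:=1+q/\beta$. Then*
$$
S_\ell\le 2\,\frac{BS_N+DS_Q}{1-c}. \tag{5}
$$

**The original theorem.** Under the same assumptions, and for the same $\alpha$ and $\beta$, the main theorem of Maziane et al. (2026) states that $0<\eta\le1/(8LH_{\max})$ implies
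$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\bar x^r)\|^2
\le\frac{4\Delta}{\eta\bar HR}+\frac{4L\eta\sigma^2}{n}
+\frac{6L^2\eta^2G^2\Psi_H}{n\bar H}
+\frac{6L^2\eta^2G^2H_{\max}}{n\bar H}\,\frac{BS_N+DS_Q}{1-c}. \tag{6}
$$
Since $\bar H\le H_{\max}$, Theorem 4.1 covers every such stepsize. Substituting (5) into (4) gives the same four nonnegative terms with coefficients $2,2,2,4$. Hence (6) follows.

**Interpretation.** Sparsity and delay enter (4) only through the lags. At the start of any round, worker $i$ is within $\ell_i$ steps of length $\eta G$ of the broadcast vector, in root mean square. Equation (3) describes one round: the worker takes $N_i$ steps, the mask shrinks its offset by the factor $\sqrt q$, and the overlap phase adds $Q_i$ steps.

**Special cases.** With full communication, $q=0$ and $\ell_i=Q_i$. If there is also no overlap, then $S_\ell=0$, and (4) is a Local SGD bound. If in addition every $H_i=1$, then $\Psi_H=0$, and (4) is the usual Minibatch SGD bound.

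## 5 Conclusion

We gave a short proof of the convergence theorem for LOSCAR-SGD, with smaller constants and a larger stepsize range. Measured from the broadcast vector, each worker carries an error-feedback residual that can be bounded on its own. As in the original theorem, the workers share one objective and the stochastic gradients have bounded second moments. We do not address whether these assumptions can be relaxed or whether the rate is optimal.

## Appendix A: Proofs

For a random vector $X$, write $\|X\|_{\rm rms}:=(\mathbb E\|X\|^2)^{1/2}$. This is the $L^2$ norm, so it satisfies the triangle inequality.

The point $w_{i,t}^r$ is determined by the randomness of earlier rounds and the samples $\xi_{i,s}^r$ with $s<t$. It is therefore independent of $\xi_{i,t}^r$, and Assumption 2.4 gives $\|g_{i,t}^r\|_{\rm rms}\le G$. Hence
$$
\|w_{i,t}^r-w_{i,s}^r\|_{\rm rms}\le\eta G\,(t-s),\qquad 0\le s\le t\le H_i . \tag{7}
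$$
In particular, all iterates are square integrable. By smoothness, all expectations below are finite.

### A.1 Distance to the broadcast vector

**Lemma A.1 (Lag bound).** *In the setting of Theorem 4.1, $\|x_i^r-a^r\|_{\rm rms}\le\eta G\ell_i$ for all $i$ and $r$.*

*Proof.* We use induction on $r$. For $r=0$, the left side is zero. Subtracting (2) from (1) gives
$$
x_i^{r+1}-a^{r+1}=(I-P_r)(y_i^r-a^r)+(z_i^r-y_i^r).
$$
The mask $S_r$ is independent of $y_i^r-a^r$ and omits each coordinate with probability $q$. So the first term on the right has root mean square $\sqrt q\,\|y_i^r-a^r\|_{\rm rms}$. By the triangle inequality, (7), the induction hypothesis, and (3),
$$
\|x_i^{r+1}-a^{r+1}\|_{\rm rms}\le\sqrt q\,(\eta G\ell_i+\eta GN_i)+\eta GQ_i=\eta G\ell_i . \qquad\blacksquare
$$

### A.2 One-round descent inequality

Below, $\sum_{i,t}$ runs over the $n\bar H$ pairs with $1\le i\le n$ and $0\le t<H_i$.

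**Lemma A.2 (One-round descent).** *In the setting of Theorem 4.1, let $\gamma:=\eta\bar H$. For every $r$,*
$$
\mathbb E\|\nabla f(\bar x^r)\|^2
\le\frac2\gamma\,\mathbb E\bigl[f(\bar x^r)-f(\bar x^{r+1})\bigr]
+\frac{2L\eta\sigma^2}{n}
+\frac{L^2}{n\bar H}\sum_{i,t}\mathbb E\|w_{i,t}^r-\bar x^r\|^2 .
$$

*Proof.* The corrections in (1) sum to zero over the workers. Thus $\bar x^{r+1}=\bar z^r=\bar x^r-\gamma(h+e)$, where
$$
h:=\frac1{n\bar H}\sum_{i,t}\nabla f(w_{i,t}^r),\qquad
e:=\frac1{n\bar H}\sum_{i,t}\bigl(g_{i,t}^r-\nabla f(w_{i,t}^r)\bigr).
$$
Order the pairs $(i,t)$ lexicographically. Each summand of $e$ has mean zero given the earlier rounds and the samples that precede it. The summands are therefore orthogonal in $L^2$ to one another and to $u:=\nabla f(\bar x^r)$. This gives $\mathbb E\langle u,e\rangle=0$ and $\mathbb E\|e\|^2\le\sigma^2/(n\bar H)$.

We now use smoothness, the inequality $\|h+e\|^2\le2\|h\|^2+2\|e\|^2$, and $L\gamma\le\frac12$:
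$$
\begin{aligned}
\frac2\gamma\,\mathbb E\bigl[f(\bar x^{r+1})-f(\bar x^r)\bigr]
&\le-2\,\mathbb E\langle u,h\rangle+L\gamma\,\mathbb E\|h+e\|^2\\
&\le-2\,\mathbb E\langle u,h\rangle+\mathbb E\|h\|^2+\frac{2L\eta\sigma^2}{n}\\
&=\mathbb E\|h-u\|^2-\mathbb E\|u\|^2+\frac{2L\eta\sigma^2}{n}.
\end{aligned}
$$
Finally, Jensen's inequality and smoothness give $\|h-u\|^2\le\frac{L^2}{n\bar H}\sum_{i,t}\|w_{i,t}^r-\bar x^r\|^2$. Rearranging proves the claim. $\blacksquare$

### A.3 Proof of Theorem 4.1

**Step 1: the rate (4).** The mean $\bar x^r$ minimizes $a\mapsto\sum_i\|x_i^r-a\|^2$. Comparing it with $a^r$ and using Lemma A.1, we get $\sum_i\mathbb E\|x_i^r-\bar x^r\|^2\le\eta^2G^2S_\ell$. Together with (7), this gives
$$
\sum_{i,t}\mathbb E\|w_{i,t}^r-\bar x^r\|^2
\le2\sum_{i,t}\mathbb E\|w_{i,t}^r-x_i^r\|^2+2H_{\max}\sum_i\mathbb E\|x_i^r-\bar x^r\|^2
\le2\eta^2G^2(\Psi_H+H_{\max}S_\ell).
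$$
Insert this into Lemma A.2 and average over $r=0,\dots,R-1$. The function values telescope to $f(x^0)-\mathbb Ef(\bar x^R)\le\Delta$, which proves (4).

**Step 2: the comparison (5).** Fix $i$ and let $\theta:=\ell_i-Q_i$. By (3), $\theta=\sqrt q\,(\theta+N_i+Q_i)$. Square this and apply $(s+t)^2\le(1+\lambda)s^2+(1+1/\lambda)t^2$, first with $\lambda=\beta$ and then with $\lambda=\alpha$:
$$
\theta^2\le q(1+\beta)(\theta+N_i)^2+\Bigl(q+\frac q\beta\Bigr)Q_i^2
\le c\,\theta^2+BN_i^2+\Bigl(q+\frac q\beta\Bigr)Q_i^2 .
$$
Since $q\le c$, we have $q+q/\beta\le D-(1-c)$. Hence $(1-c)(\theta^2+Q_i^2)\le BN_i^2+DQ_i^2$. Using $\ell_i^2\le2(\theta^2+Q_i^2)$ and summing over $i$ proves (5). $\blacksquare$
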